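\documentclass[preprint]{elsarticle}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of a Concentration Bound for LSPE($\lambda$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The concentration bound of Chandak, Borkar and Dolhare for LSPE($\lambda$) is derived from one scalar recursion and one martingale identity. Their statement omits a stepsize condition, without which it is false. We prove it, in a slightly stronger form, under that condition, and obtain the best possible decay exponent when the condition fails.
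\end{abstract}

\end{frontmatter}

\section{Introduction}

LSPE($\lambda$) is a least squares method for estimating the value function of a fixed policy from a single trajectory. Its asymptotic behavior is studied in \cite{NB,BBN,YB}. Chandak, Borkar and Dolhare \cite[Theorem 1]{CBD} gave a bound on its error that holds with high probability at all times after a given $n_0$. The purpose of this article is to give a short proof of that bound. The statement needs one correction: the stated decay rate can fail for stepsizes $\mu_1/n$ with small $\mu_1$. Our theorem covers every stepsize sequence allowed in \cite{CBD}. It gives the original conclusion on one side of an explicit threshold for $\mu_1$, and a two-state example refutes that conclusion on the other side.

The only earlier argument for this bound that we know of is the one in \cite{CBD}. It compares the iterates with an auxiliary noiseless iteration, applies Paulin's inequality for Markov chains \cite{Paulin} three times, and takes bias estimates and a bound on an inverse matrix from \cite{NB}. For LSTD($\lambda$), Tagorti and Scherrer \cite{TS} control the same averages of eligibility traces by truncation and blocking. Related bounds are known for TD(0) \cite{CB}. A recent elementary treatment of contractive stochastic approximation \cite{Chandak} also uses a one-step inequality and an induction for boundedness, but it assumes martingale difference noise, which LSPE($\lambda$) does not have.

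Our tools are classical. Combining the Poisson equation with the Azuma--Hoeffding inequality is the method of Glynn and Ormoneit \cite{GO}. Treating the eligibility trace as part of the state goes back at least to \cite{TVR}, and a common form for the trace averages appears in \cite{TS}. Two observations make the proof short. First, the Poisson equation for the trace has an explicit solution, which handles bias and fluctuation together. Second, once the iterates are bounded, their errors at all later times are controlled by a single weighted sum of estimation errors.

Section \ref{sec:main} describes the algorithm and states the theorem. Section \ref{sec:proof} proves it from two lemmas, listed in subsection \ref{subsec:lemmata}. Section \ref{sec:conv} deduces an almost sure rate and presents the counterexample, and section \ref{sec:conc} concludes. \ref{app:prelims} recalls standard facts on sub-Gaussian variables. \ref{app:proofs} proves the two lemmas and verifies the counterexample.

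\section{Background and Main Result}\label{sec:main}

Let $\{X_n\}$ be an irreducible Markov chain on a finite set $S$, with any initial distribution. Its transition matrix is $P=[[p(j|i)]]$, its stationary distribution is $\pi$, and $D=\mathrm{diag}(\pi)$. We are given a cost $\bar k:S\to\R$, a discount factor $\alpha\in(0,1)$, and parameters $\lambda\in[0,1]$ and $\varrho>0$. The feature matrix $\Phi$ has linearly independent columns $\phi_1,\dots,\phi_M$ and rows $\varphi(i)^T$, $i\in S$. With $z_m=\sum_{t=0}^m(\alpha\lambda)^{m-t}\varphi(X_t)$, the algorithm is
\begin{equation}\label{update}
r_{n+1}=r_n+a(n)B_n^{-1}(A_nr_n+b_n),
\end{equation}
where
\begin{gather*}
A_n=\frac1{n+1}\sum_{m=0}^nz_m\big(\alpha\varphi(X_{m+1})-\varphi(X_m)\big)^T,\qquad
b_n=\frac1{n+1}\sum_{m=0}^nz_m\bar k(X_m),\\
B_n=\frac1{n+1}\Big(\varrho I+\sum_{m=0}^n\varphi(X_m)\varphi(X_m)^T\Big).
\end{gather*}
These are estimates of
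$$A=\Phi^TD(I-\alpha\lambda P)^{-1}(\alpha P-I)\Phi,\qquad b=\Phi^TD(I-\alpha\lambda P)^{-1}\bar k,\qquad B=\Phi^TD\Phi.$$

The matrix $N=I+B^{-1}A$ has spectral radius less than one \cite{BBN}. Hence $Ar^*+b=0$ has a unique solution $r^*$, and $H=\sum_{j\ge0}(N^T)^jN^j\succeq I$ is the solution of $N^THN-H=-I$. We write $\|x\|_H=\sqrt{x^THx}$ and use the same symbol for the operator norm. Since $\|Nx\|_H^2=\|x\|_H^2-x^Tx$, we can fix $\beta\in(0,1)$ with $\|N\|_H\le\beta$.

As in \cite{CBD}, the stepsizes lie in $(0,1)$ and satisfy
\begin{equation}\label{steps}
\frac{\mu_1}{n}\le a(n)\le\frac{\mu_3}{n^{\mu_2}},\qquad n\ge1,
\end{equation}
where $\mu_1,\mu_3>0$, $\theta\in(0,\frac12)$ and $\frac12+\theta<\mu_2\le1$. Set
$$\gamma\coloneqq\mu_2-\tfrac12-\theta\in(0,\tfrac12),\qquad b_m(n)\coloneqq\sum_{k=m}^na(k),\qquad \xi_n(\epsilon)\coloneqq\epsilon(n-1)^{-\gamma}+(n-1)^{-\mu_2}.$$

Theorem 1 of \cite{CBD} makes the following assertion. There are positive constants $K_1,\dots,K_4$ such that, whenever $\epsilon,\delta>0$, $\beta+\delta+\frac{K_1}{n_0+1}<1$ and $n\ge n_0$,
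\begin{equation}\label{old-bound}
\|r_n-r^*\|_H\le e^{-(1-\beta)b_{n_0}(n-1)}\|r_{n_0}-r^*\|_H+\frac{K_3(\|r_{n_0}\|_H+1)\,\xi_n(\epsilon)}{1-\big(\beta+\delta+\frac{K_1}{n_0+1}\big)}
\end{equation}
outside an event of probability at most
\begin{equation}\label{old-prob}
8M^2\sum_{k=n_0}^{n-1}\left(\exp\Big(\frac{-(k+1)\delta^2}{M^2K_2}\Big)+\exp\Big(\frac{-(k+1)^{2\theta}\epsilon^2}{M^2K_4}\Big)\right).
\end{equation}
Moreover, \eqref{old-bound} holds for all $n\ge n_0$ at once if the sum in \eqref{old-prob} is extended to infinity. Here and below, constants may depend on the problem data, but not on $n_0,n,\epsilon,\delta$. This is how they are constructed in \cite{CBD}, and otherwise one could simply make \eqref{old-prob} exceed one.

To state our result, fix $\nu\in(0,\gamma]$ and an integer $K_1\ge1$ such that
\begin{equation}\label{nu}
(1-\beta)\,k\,a(k)\ge\nu\qquad\text{for all }k\ge K_1.
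\end{equation}
This is no restriction on the stepsizes, because $\nu=\min\{\gamma,(1-\beta)\mu_1\}$ and $K_1=1$ always qualify.

\begin{theorem}\label{main}
There are positive constants $K_2,K_3,K_4$ with the following property. Let $\epsilon>0$, $0<\delta<1-\beta$ and $K_1\le n_0<T\le\infty$. Then
\begin{equation}\label{new-bound}
\|r_n-r^*\|_H\le e^{-(1-\beta)b_{n_0}(n-1)}\|r_{n_0}-r^*\|_H+\frac{K_3(\|r_{n_0}\|_H+1)}{1-\beta-\delta}\,\epsilon n^{-\gamma}\Big(\frac n{n_0}\Big)^{\gamma-\nu}
\end{equation}
holds simultaneously for all integers $n\in[n_0,T]$, outside an event of probability at most
\begin{equation}\label{new-prob}
2\sum_{k=n_0}^{T-1}\exp\Big(\frac{-(k+1)\delta^2}{M^2K_2}\Big)+2\exp\Big(\frac{-(n_0+1)^{2\theta}\epsilon^2}{M^2K_4}\Big).
\end{equation}
In particular, both parts of the assertion \eqref{old-bound}--\eqref{old-prob} are true if \eqref{nu} holds with $\nu=\gamma$.
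\end{theorem}

Some comments on the statement are in order.
\begin{enumerate}
\item One can take $\nu=\gamma$ whenever $(1-\beta)\mu_1\ge\gamma$. One can also do so, whatever $\mu_1$ is, when $na(n)\to\infty$. This includes all stepsizes of order $n^{-\mu_2}$ with $\mu_2<1$.

\item For every admissible choice of $\beta,\theta,\mu_1,\mu_2,\mu_3$ with $(1-\beta)\mu_1<\gamma$, Proposition \ref{sharp} gives a counterexample to \eqref{old-bound}--\eqref{old-prob}. So the threshold is exact, and the factor $(n/n_0)^{\gamma-\nu}$ cannot be dropped. The condition is lost at two points of \cite{CBD}. The sum estimated by $O(m^{-\gamma})$ in the proof of its Lemma 4(c) has a first term of order $m^{-\mu_1}$. Also, the main proof bounds a nondecreasing running maximum $\omega_m$ by a sequence that tends to zero.

\item Of the sum involving $\epsilon$ in \eqref{old-prob}, only the first term remains in \eqref{new-prob}. The proof needs neither aperiodicity nor a uniform bound on $\|B_n^{-1}\|_H$.
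\end{enumerate}

\section{Proof of the Main Result}\label{sec:proof}

We prove the theorem first and state the two lemmas it uses afterwards. Write $c=1-\beta$ and $x_k=\|r_k-r^*\|_H$, and collect the estimation errors in the single number
$$\eta_k\coloneqq2(2+\|r^*\|_H)\|B^{-1}\|_H\big(\|A_k-A\|_H+\|b_k-b\|_H+\|B_k-B\|_H\big).$$
The sub-Gaussian norm of a random variable $Z$ is $\|Z\|_\psi\coloneqq\inf\{t>0:\E e^{Z^2/t^2}\le2\}$.

\begin{proof}[Proof of Theorem \ref{main}]
Consider the event on which
\begin{equation}\label{good}
\eta_k\le\delta\ \text{ for } n_0\le k<T,\qquad\text{and}\qquad W\coloneqq\sum_{k\ge n_0}\frac{\eta_k}{(k+1)^{1/2+\theta}}\le\epsilon.
\end{equation}
Lemma \ref{noise} gives $\|\eta_k\|_\psi\le CM/\sqrt{k+1}$. By the triangle inequality,
$$\|W\|_\psi\le CM\sum_{k\ge n_0}(k+1)^{-1-\theta}\le\frac{CM}{\theta n_0^\theta}\le\frac{2CM}{\theta(n_0+1)^\theta}.$$
By Markov's inequality (Lemma \ref{psi}(a)) and a union bound, \eqref{good} fails with probability at most \eqref{new-prob}, where $K_2=C^2$ and $K_4=4C^2/\theta^2$.

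The rest is deterministic. Assume \eqref{good}. For $n_0\le k<T$, Lemma \ref{step} gives
\begin{equation}\label{rec}
x_{k+1}\le(1-ca(k))x_k+a(k)\eta_k(1+x_k).
\end{equation}
We claim that $1+x_k\le R\coloneqq(1+x_{n_0})/(c-\delta)$ up to time $T$. This is clear for $k=n_0$. If it holds for some $k<T$, then \eqref{rec}, $\eta_k\le\delta$ and $(c-\delta)R\ge1>c$ give
$$1+x_{k+1}\le\big(1-(c-\delta)a(k)\big)R+ca(k)\le R.$$
Thus the last term of \eqref{rec} is at most $Ra(k)\eta_k$. Next, \eqref{nu} and $\sum_{j=m}^{n-1}1/j\ge\log(n/m)$ imply
\begin{equation}\label{prod}
\prod_{j=m}^{n-1}(1-ca(j))\le e^{-cb_m(n-1)}\le\Big(\frac mn\Big)^\nu,\qquad K_1\le m\le n.
\end{equation}
Iterating \eqref{rec}, we obtain for every integer $n\in[n_0,T]$
\begin{align*}
x_n-e^{-cb_{n_0}(n-1)}x_{n_0}\le R\sum_{k=n_0}^{n-1}\Big(\frac{k+1}n\Big)^\nu a(k)\eta_k\le2\mu_3R\,n^{-\nu}n_0^{\nu-\gamma}\,W.
\end{align*}
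The last step uses $a(k)\le2\mu_3(k+1)^{-\gamma-1/2-\theta}$, which follows from \eqref{steps}, and $(k+1)^{\nu-\gamma}\le n_0^{\nu-\gamma}$. Since $W\le\epsilon$ and $1+x_{n_0}\le(1+\|r^*\|_H)(1+\|r_{n_0}\|_H)$, this proves \eqref{new-bound} with $K_3=2\mu_3(1+\|r^*\|_H)$.

Finally, let $\nu=\gamma$. The condition $\beta+\delta+K_1/(n_0+1)<1$ implies $\delta<1-\beta$ and $n_0\ge K_1$. Inequality \eqref{new-bound} implies \eqref{old-bound} because $\epsilon n^{-\gamma}\le\xi_n(\epsilon)$. Taking $T=n$ or $T=\infty$ makes \eqref{new-prob} strictly smaller than the corresponding form of \eqref{old-prob}. For $n=n_0$, \eqref{old-bound} holds surely.
\end{proof}

\subsection{Lemmata}\label{subsec:lemmata}

The first lemma is deterministic, and the second does not involve the iterates. Both are proved in \ref{app:proofs}.

\begin{lemma}\label{step}
If $\eta_k\le1$, then $x_{k+1}\le(1-ca(k))x_k+a(k)\eta_k(1+x_k)$.
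\end{lemma}

\begin{lemma}\label{noise}
There is a constant $C>0$ such that $\|\eta_n\|_\psi\le CM/\sqrt{n+1}$ for all $n\ge0$.
\end{lemma}

\section{Convergence}\label{sec:conv}

Theorem \ref{main} yields the almost sure convergence established in \cite{NB}, together with a rate.

\begin{corollary}\label{as}
Almost surely, $\|r_n-r^*\|_H=O(n^{-\nu})$.
\end{corollary}

\begin{proof}
Take $T=\infty$, $\epsilon=1$ and $\delta=c/2$. By \eqref{prod}, the right side of \eqref{new-bound} is $O(n^{-\nu})$. So the claim fails with probability at most \eqref{new-prob} for every $n_0\ge K_1$, and \eqref{new-prob} tends to zero as $n_0\to\infty$.
\end{proof}

It is well known that stepsizes $\mu_1/n$ with small $\mu_1$ slow down stochastic approximation; see, e.g., \cite{FM}. The next result shows that the first term of \eqref{old-bound} cannot absorb this effect. It plays no part in the proof of Theorem \ref{main}.

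\begin{proposition}\label{sharp}
Let $\beta,\mu_1\in(0,1)$ satisfy $\kappa\coloneqq(1-\beta)\mu_1<\frac12$, let $\varrho>0$, and take $a(n)=\mu_1/\max\{n,1\}$. There are a two-state problem with $M=1$ and $\|N\|_H=\beta$, and a deterministic $r_0$, such that for every $n_0\ge1$,
\begin{equation}\label{lower}
\PP\Big(\liminf_{n\to\infty}n^\kappa\big(\|r_n-r^*\|_H-e^{-(1-\beta)b_{n_0}(n-1)}\|r_{n_0}-r^*\|_H\big)>0\Big)\ge\frac18.
\end{equation}
\end{proposition}

Condition \eqref{steps} at $n=1$ forces $\mu_1<1$ and $\mu_1\le\mu_3$, so these stepsizes are allowed for every admissible choice of the parameters. Suppose $\kappa<\gamma$. Then $n^\kappa\xi_n(\epsilon)\to0$. Hence, with probability at least $1/8$, \eqref{old-bound} fails for all large $n$, whatever $n_0$ and $K_3$ are. But for fixed $\epsilon$ and $\delta$, the quantity \eqref{old-prob} tends to zero as $n_0\to\infty$, uniformly in $n$. This refutes the simultaneous form of the assertion and, by Fatou's lemma, also the form for a single $n$. In the same way, \eqref{lower} shows that the exponent $\nu=\kappa$ in Theorem \ref{main} and Corollary \ref{as} cannot be increased.

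\section{Conclusions}\label{sec:conc}

The concentration bound for LSPE($\lambda$) follows from the recursion \eqref{rec} and the Azuma--Hoeffding inequality. Its original form is valid for all problems and all stepsizes satisfying \eqref{steps} exactly when $(1-\beta)\mu_1\ge\mu_2-\frac12-\theta$. Since section \ref{sec:proof} uses the algorithm only through Lemmas \ref{step} and \ref{noise}, the argument may also be useful for other contractive iterations driven by running averages.

\appendix

\section{Some Preliminaries}\label{app:prelims}

We use the Azuma--Hoeffding inequality \cite{Azuma} in the following form. If $Z$ is a sum of $n$ real martingale differences, each bounded in absolute value by a constant $L>0$, then $\PP(|Z|\ge y)\le2e^{-y^2/(2nL^2)}$ for $y\ge0$. The facts below are standard (see \cite[Chapter 2]{Vershynin}), and we include the proofs for completeness.

\begin{lemma}\label{psi}
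\begin{enumerate}
\item[(a)] If $\|Z\|_\psi\le t$, then $\PP(|Z|\ge y)\le2e^{-y^2/t^2}$ for $y\ge0$. If $|Z|\le L$, then $\|Z\|_\psi\le2L$.
\item[(b)] For finite or countable sums, $\big\|\sum_i|Z_i|\big\|_\psi\le\sum_i\|Z_i\|_\psi$.
\item[(c)] If $\|Z_i\|_\psi\le t$ for $1\le i\le d$, then $\big\|(\sum_iZ_i^2)^{1/2}\big\|_\psi\le t\sqrt d$.
\item[(d)] A sum $Z$ of $n$ martingale differences bounded by $L$ has $\|Z\|_\psi\le L\sqrt{6n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>0$, monotone convergence shows that $\|Z\|_\psi\le t$ if and only if $\E e^{Z^2/t^2}\le2$. Part (a) follows from Markov's inequality and $e^{1/4}<2$. For (b), discard zero terms, put $t_i=\|Z_i\|_\psi$, and assume $\sum_it_i<\infty$. Apply Jensen's inequality to $y\mapsto e^{y^2}$ at the points $|Z_i|/t_i$, with weights proportional to $t_i$. For (c), apply it to $y\mapsto e^y$ at the points $Z_i^2/t^2$, with equal weights. For (d), the Azuma--Hoeffding inequality gives
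$$\E e^{Z^2/(6nL^2)}=1+\int_0^\infty e^y\,\PP(Z^2>6nL^2y)\,dy\le1+2\int_0^\infty e^{-2y}dy=2.$$
\end{proof}

\section{Technical Proofs}\label{app:proofs}

We begin with the one-step inequality.

\begin{proof}[\textbf{Proof of Lemma \ref{step}}]
Let $v=B^{-1}(Ar_k+b)=(N-I)(r_k-r^*)$, and define $w$ by $B_k(v+w)=A_kr_k+b_k$. Subtracting $Bv=Ar_k+b$ gives
$$Bw=(A_k-A)r_k+(b_k-b)-(B_k-B)(v+w).$$
Each of $\|r_k\|_H$, $1$ and $\|v\|_H$ is at most $(2+\|r^*\|_H)(1+x_k)$. Therefore $\|w\|_H\le\frac12\eta_k(1+x_k)+\frac12\eta_k\|w\|_H$, and $\eta_k\le1$ yields $\|w\|_H\le\eta_k(1+x_k)$. Now take norms in \eqref{update}, written as
\[r_{k+1}-r^*=\big((1-a(k))I+a(k)N\big)(r_k-r^*)+a(k)w.\qedhere\]
\end{proof}

Next we treat $A_n$, $b_n$ and $B_n$ by a single computation.

\begin{proof}[\textbf{Proof of Lemma \ref{noise}}]
Given $q\in[0,1)$, $f:S\to\R$ and $g:S^2\to\R$, define
$$\zeta_{-1}=0,\qquad\zeta_m=q\zeta_{m-1}+f(X_m),\qquad G_n=\frac1{n+1}\sum_{m=0}^n\zeta_m\,g(X_m,X_{m+1}).$$
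Put $\bar g(i)=\sum_{i'}p(i'|i)g(i,i')$, $h=(I-qP)^{-1}\bar g$ and $G=f^TDh$. By irreducibility, the kernel of $I-P$ consists of the constants, so its range consists of all functions with $\pi$-mean zero. The pointwise product $fh$ has $\pi$-mean $G$, so there is a function $u$ with $u-Pu=fh-G$. Let
$$U_m\coloneqq q\zeta_{m-1}h(X_m)+u(X_m).$$
Since $\bar g+qPh=h$,
\begin{equation}\label{identity}
\E\big[\zeta_mg(X_m,X_{m+1})+U_{m+1}\,\big|\,X_0,\dots,X_m\big]=\zeta_mh(X_m)+(Pu)(X_m)=U_m+G.
\end{equation}
Hence $\Delta_m\coloneqq\zeta_mg(X_m,X_{m+1})+U_{m+1}-U_m-G$ are martingale differences, and
$$(n+1)(G_n-G)=\sum_{m=0}^n\Delta_m+U_0-U_{n+1}.$$
As $S$ is finite and $|\zeta_m|\le\|f\|_\infty/(1-q)$, all $U_m$ and $\Delta_m$ are bounded by one deterministic constant. Parts (a), (b) and (d) of Lemma \ref{psi} give $\|G_n-G\|_\psi=O((n+1)^{-1/2})$.

Now take $f=\phi_j$ and make the following choices.
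$$\begin{array}{c|c|c|c}
q&g(i,i')&G_n&G\\ \hline
\alpha\lambda&\alpha\phi_l(i')-\phi_l(i)&(A_n)_{jl}&(A)_{jl}\\
\alpha\lambda&\bar k(i)&(b_n)_j&(b)_j\\
0&\phi_l(i)&\big(B_n-\frac{\varrho}{n+1}I\big)_{jl}&(B)_{jl}
\end{array}$$
It follows that every entry of $A_n-A$, $b_n-b$ and $B_n-B$ has sub-Gaussian norm at most $C_0/\sqrt{n+1}$, for some constant $C_0$. Each of these arrays has at most $M^2$ entries. Because $H\succeq I$, its $H$-norm is at most $\sqrt{\lambda_{max}(H)}$ times the Euclidean norm of those entries. Parts (b) and (c) of Lemma \ref{psi} now give the claim, with $C=6(2+\|r^*\|_H)\|B^{-1}\|_H\sqrt{\lambda_{max}(H)}\,C_0$.
\end{proof}

This completes the proof of Theorem \ref{main}. It remains to verify the counterexample.

\begin{proof}[\textbf{Proof of Proposition \ref{sharp}}]
Let the $X_n$ be independent and uniform on $S=\{-1,1\}$. Take $\alpha=\beta$, $\lambda=0$, $\varphi\equiv\sqrt\varrho$ and $\bar k(i)=\sqrt\varrho\,i$. Then $N=\beta$, $r^*=0$, and $\|\cdot\|_H$ is a multiple of the absolute value. With $c=1-\beta$, the iteration \eqref{update} becomes
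$$r_{n+1}=(1-c\tilde a_n)r_n+\tilde a_n\bar X_n,\qquad\tilde a_n=\frac{n+1}{n+2}\,a(n),\qquad\bar X_n=\frac1{n+1}\sum_{m=0}^nX_m.$$
Let $\Pi_n=\prod_{j<n}(1-c\tilde a_j)$. Since $c\tilde a_j=\kappa/j+O(j^{-2})$, the sequence $n^\kappa\Pi_n$ has a finite positive limit. Solving the recursion,
$$Y_n\coloneqq\frac{r_n}{\Pi_n}=r_0+\sum_{j<n}w_j\bar X_j,\qquad0<w_j\coloneqq\frac{\tilde a_j}{\Pi_{j+1}}=O(j^{\kappa-1}).$$
We have $\E|\bar X_j|\le(j+1)^{-1/2}$ and $\kappa<\frac12$, so $V=\sum_jw_j|\bar X_j|$ has finite mean. Thus $Y_n$ converges a.s.\ to a limit $Y$. Choose $r_0=8\E V$. Then $\PP(Y_{n_0}\le0)\le\PP(V\ge r_0)\le\frac18$.

The variable $Y-Y_{n_0}=\sum_{j\ge n_0}w_j\bar X_j$ is symmetric. It is strictly increasing in $X_0$ when the other $X_m$ are fixed, so it vanishes with probability at most $\frac12$. It is therefore positive with probability at least $\frac14$, and
\begin{equation}\label{eighth}
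\PP(Y>Y_{n_0}>0)\ge\tfrac18.
\end{equation}

For $j\ge1$, the number $t=ca(j)=\kappa/j$ satisfies $t/2\le1/(j+2)$, whence $e^{-t}\le1-t(1-t/2)\le1-c\tilde a_j$. Multiplying these inequalities gives $e^{-cb_{n_0}(n-1)}\le\Pi_n/\Pi_{n_0}$. Consequently
$$n^\kappa\big(|r_n|-e^{-cb_{n_0}(n-1)}|r_{n_0}|\big)\ge n^\kappa\Pi_n\big(|Y_n|-|Y_{n_0}|\big).$$
On the event in \eqref{eighth} the right side has a positive limit, which proves \eqref{lower}.
\end{proof}

\end{document}
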